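\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\maxA}{a_{\max}}
\newcommand{\maxB}{b_{\max}}

\title{Limits on Reducing Solution Bounds for Quantifier-Free Presburger Formulas by Rewriting Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Seshia and Bryant showed that a satisfiable quantifier-free Presburger formula has a solution whose bit length is linear in the number of non-difference constraints and logarithmic in the largest coefficient and constant term. We ask how far these numbers can be reduced by replacing each constraint with another linear constraint, so that exactly the same truth assignments to the constraints remain feasible.

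We construct systems of $m$ constraints in three variables, consisting of difference constraints and one further inequality, for which every such replacement has both a coefficient and a constant term above $\BB(cm\log m)$. Here $\BB(L)$ is the largest output of an $L$-bit program, $c>0$ is a constant, and $m$ is large. The replacement may use any number of variables. If it uses at most $cm$, then its true solution bound is equally large. For this class of systems the result is tight up to the value of $c$. The lower bound also holds with two non-difference inequalities in two variables.

In contrast, a computable bound exists when the only non-difference constraint is an inequality in two variables. This follows from a flatness theorem for strict linear inequalities with one real parameter. Finally, even systems with coefficients at most $2$ can require numbers whose bit length is exponential in the number of non-difference constraints.
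\end{abstract}

\section{Introduction}
\label{sec:intro}

A formula of {\em quantifier-free Presburger arithmetic} (QFP) is a Boolean combination of linear constraints over integer variables. The {\em finite instantiation} method decides such a formula by confining each variable to an interval that is known to be large enough, and passing the resulting finite problem to a SAT solver. Its cost is governed by the number of bits per variable.

Seshia and Bryant~\cite{SB05} observed that most constraints in software verification are {\em difference constraints}, which compare $x_i-x_j$ or $x_i$ with a constant. Suppose that a formula has $n$ variables and $m$ constraints, of which $k$ are non-difference constraints, each of {\em width} (number of variables) at most $w$. Let $\maxA$ and $\maxB$ be the largest absolute values of a coefficient and of a constant term. They proved that
\begin{equation}
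O\bigl(\log n+\log \maxB+k(\log \maxA+\log w)\bigr)
\label{eqn:sb}
\end{equation}
bits per variable suffice. They also studied ways to lessen the effect of large $\maxA$ and $\maxB$~\cite[Sections 4.3 and 4.4]{SB05}. For instance, their {\em shift of origin} translates the variables so as to minimize $\maxB$.

A shift of origin is correct because it preserves the set of feasible truth assignments to the constraints. Any other replacement of the constraints with this property would be equally correct, and there is reason to hope for large savings. A linear inequality in $n$ Boolean variables, however large its coefficients, is equivalent to one with $O(n\log n)$-bit coefficients~\cite{MTT61}. Could a good enough rewriting step likewise remove $\maxA$ and $\maxB$ from~(\ref{eqn:sb}), leaving a bound in terms of $n$, $m$, $k$ and $w$?

We show that no computable bound of this kind exists, even for $n=3$ and $k=1$. Our contributions are as follows.
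\begin{enumerate}[$\bullet$]
\item We construct systems with three variables and one non-difference inequality for which every constraint-by-constraint rewriting leaves both $\maxA$ and $\maxB$ above the busy beaver number $\BB(cm\log m)$. If the rewriting uses at most $cm$ variables, the true solution bound is also this large, so a sharper analysis cannot help. The same holds with two variables and two non-difference inequalities (Theorem~\ref{thm:lower}).
\item We prove a matching upper bound $\BB(O(m\log m))$ for a fixed number of variables and one non-difference inequality (Theorem~\ref{thm:upper}).
\item We prove that a computable bound exists for one non-difference inequality of width two, with any number of variables (Theorem~\ref{thm:widthtwo}). So when the non-difference constraints are inequalities, $(k,w)=(1,2)$ is the only pair with $k\ge1$ and $w\ge2$ that admits such a bound.
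\item We show that $\maxB$ alone can be removed from~(\ref{eqn:sb}), but that the numbers in the rewritten system may then need exponentially many bits in $k$ (Theorem~\ref{thm:small}).
\end{enumerate}

{\bf Related Work.}
Earlier work on shrinking the numbers in a linear system falls into three groups.
\begin{enumerate}[$\bullet$]
\item The first group concerns bounded variables and weighted graphs. H{\aa}stad~\cite{Has94} showed that the bound of~\cite{MTT61} is of the right order, and Frank and Tardos~\cite{FT87} find weights of polynomial length in polynomial time. Preserving the shortest paths of a graph can require weights of exponential magnitude~\cite{BBW24,WW26}. Kratsch~\cite{Kra13} ruled out polynomial kernels for integer programs with parameter $n+m$, unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$, by storing many instances in large constant terms. Theorem~\ref{thm:small}(b) uses a constant term in a similar way.

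\item The second group, which is the closest to our lower bound, concerns geometric configurations. Order types in general position can require doubly exponential coordinates~\cite{GPS89}, as can disk and segment graphs~\cite{MM13}. Sturmfels~\cite{Stu87} showed that rational realizability of general configurations is equivalent to Hilbert's tenth problem over $\Q$. A negative solution of that problem was announced recently~\cite{Ope26}, and it excludes a computable bound on their coordinates. We borrow from this literature the idea of expressing arithmetic by incidences. Its constructions spend lines in new directions on each multiplication, whereas ours performs all multiplications with one inequality and needs only Hilbert's tenth problem over $\Z$.

\item The third group treats coefficients as parameters. Bogart, Goodrick, Nguyen and Woods~\cite{BGNW19} pack several integer parameters into two in order to prove hardness of counting. We also use packing, in the classical form of Kronecker substitution. Mansutti and Starchak~\cite{MS25} give quantifier elimination for one {\em integer} parameter. In our width-two case the parameter is real. The plan of either solving strict inequalities by Diophantine approximation or branching on equations is used, for a different theory, by Karimov et al.~\cite{KLNOW24}.
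\end{enumerate}

{\bf Outline of the paper.}
Section~\ref{sec:background} contains definitions and the results that we quote. Section~\ref{sec:main} proves the lower bound, starting with difference constraints alone and then adding one non-difference constraint. Section~\ref{sec:upper} treats the reductions that are possible, and Section~\ref{sec:concl} lists open problems.

\section{Background}
\label{sec:background}

\subsection{Preliminaries}

A {\em constraint} has the form $a\cdot x\bowtie b$, where $a\in\Z^n$, $b\in\Z$, and $\bowtie$ is one of $\le$, $=$, $\ge$. Variables range over $\Z$, so strict inequalities need no separate treatment. A {\em system} $\Sys$ is a list of $m$ constraints. We regard these as the atoms of a formula, and do not assume that they are conjoined. The {\em height} of $\Sys$ is $\max(\maxA,\maxB)$. Logarithms are to base $2$, and $0\in\N$.

\begin{definition}
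The {\em pattern} of a point $x\in\Z^n$ is the vector of truth values of the $m$ constraints at $x$. We write $P(\Sys)$ for the set of all patterns. Two systems of $m$ constraints are {\em interchangeable} if they have the same set of patterns.
\end{definition}

Equivalently, replacing the constraints of one system by those of the other preserves satisfiability and unsatisfiability of every Boolean combination. Interchangeable systems may differ in their number of variables, their widths and their relation symbols. Shifts of origin and unimodular changes of variables are examples.

\begin{definition}
The {\em shape} of $\Sys$ is the template obtained by blanking out all constant terms, and the non-zero coefficients of the non-difference constraints. An {\em instance} of the shape is a system obtained by filling the blanks with arbitrary integers.
\end{definition}

Our upper bounds produce interchangeable instances of the original shape. Our main lower bound applies to the following larger class.

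\begin{definition}
\label{def:substitute}
A system $\Sys'$ is a {\em substitute} for $\Sys$ if either
\begin{enumerate}[(i)]
\item $\Sys'$ is interchangeable with $\Sys$, or
\item $\Sys'$ is an instance of the shape of $\Sys$ and $P(\Sys')\subseteq P(\Sys)$.
\end{enumerate}
We write $n'$, $\maxA'$ and $\maxB'$ for the parameters of $\Sys'$.
\end{definition}

Fix an optimal universal machine $U$. Thus $U$ is a partial computable map from binary strings to $\N$, and for any other such map $g$, each value $g(p)$ equals $U(p')$ for some $p'$ with $|p'|\le|p|+O_g(1)$. The {\em busy beaver function} is
$$\BB(L)=\max\{U(p): |p|\le L \text{ and } U(p) \text{ is defined}\}.$$
It eventually exceeds every computable function.

\subsection{Previous Results}

Besides standard facts on polyhedra and total unimodularity~\cite{Sch86}, and Tarski's decision procedure for the real field, we use four results.

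\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich; see~\cite{Mat93}]
\label{thm:dprm}
For every recursively enumerable $R\subseteq\N^3$ there is a finite set of equations of the forms $u_i=1$, $u_i+u_j=u_l$ and $u_iu_j=u_l$ such that $R$ is the projection onto $(u_1,u_2,u_3)$ of its set of solutions in $\N$.
\end{theorem}

\begin{theorem}[Warren; Pollack and Roy~\cite{PR93}]
\label{thm:warren}
A list of $q$ real polynomials of degree at most $2$ in $N$ variables takes at most $(2q)^{O(N)}$ sign vectors in $\{-,0,+\}^q$.
\end{theorem}

\begin{theorem}[Weyl~\cite{Wey16}]
\label{thm:weyl}
Let $f:\R\to\R^d$ be a polynomial map such that $\chi\circ f$ is non-constant for every non-zero integer linear form $\chi$. Then $f(t)$ is equidistributed modulo $\Z^d$ as the real variable $t$ tends to $+\infty$.
\end{theorem}

\begin{theorem}
\label{thm:ilp}
Let $A$ and $b$ be integral, and suppose that $Q=\{x\in\R^n:Ax\ge b\}$ contains an integer point. Let $\Delta\ge1$.
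\begin{enumerate}[(a)]
\item {\rm\cite{CGST86}} If all minors of $A$ are at most $\Delta$ in absolute value, then every point of $Q$ is within $\ell_\infty$-distance $n\Delta$ of an integer point of $Q$.
\item {\rm\cite{GS78}} If all minors of $[A|b]$ are at most $\Delta$ in absolute value, then $Q$ has an integer point of $\ell_\infty$-norm at most $(n+1)\Delta$.
\end{enumerate}
\end{theorem}

\section{Main Theoretical Results}
\label{sec:main}

We will build a system whose constant terms include a solution of a Diophantine equation, in such a way that every substitute yields another solution. Difference constraints will enforce the additions, and one further inequality will enforce all the multiplications.

\subsection{Addition from a System of Difference Constraints}

Let $n\in\{2,3\}$, and let $C\subset\Z$ be a finite set containing $-1$, $0$ and $1$. The {\em grid} over $C$ consists of the difference constraints
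$$\psi\le c,\qquad \psi=c,\qquad \psi\ge c,$$
where $c\in C$ and $\psi$ ranges over the forms $x_j$ ($1\le j\le n$) and $x_1-x_j$ ($2\le j\le n$). It has at most $15|C|$ constraints. The next lemma says that a substitute for a grid is again a grid, in suitable coordinates.

\begin{lemma}
\label{lem:grid}
Let $\Sys$ be a system in $n$ variables that contains the grid over $C$, and let $\Sys'$ be a substitute for $\Sys$. There are a surjective affine map $\pi:\Z^{n'}\to\Z^n$ and a strictly increasing map $\theta:C\to\Z$ with the following properties.
\begin{enumerate}[(a)]
\item $\theta(1)=1$, and $\theta(c+d)=\theta(c)+\theta(d)$ whenever $c,d,c+d\in C$.
\item For $p\in C^n$, every point of $\pi^{-1}(\theta(p_1),\dots,\theta(p_n))$ has the pattern in $\Sys'$ that $p$ has in $\Sys$.
\item If a constraint of $\Sys$ holds at the origin, then the left side of its replacement equals $\lambda\cdot\pi$ plus a constant, where $\lambda\in\Z^n$ and $\|\lambda\|_\infty\le6(\maxA')^3$.
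\item $|\theta(c)|\le2\maxB'$ for all $c\in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a form $\psi$ of the grid. Let $X_c^{\le},X_c^{=},X_c^{\ge}\subseteq\Z^{n'}$ be the solution sets of the replacements of its constraints. Since $P(\Sys')\subseteq P(\Sys)$, every Boolean combination that is unsatisfiable in $\Sys$ is unsatisfiable in $\Sys'$. In particular $X_c^==X_c^\le\cap X_c^\ge$, and $X_d^\ge\subseteq X_c^\ge$ for $c<d$.

We claim that there are a primitive integer form $\psi'$ and integers $e_\psi(c)$ such that
$$X_c^{\bowtie}=\{\psi'\bowtie e_\psi(c)\}\qquad\text{for all $c$ and $\bowtie$}.$$
In case (ii) of Definition~\ref{def:substitute}, this follows from $X_c^==X_c^\le\cap X_c^\ge$, with $\psi'=\psi$.

In case (i), each of these sets is non-empty and proper. It is therefore the preimage of a point or a ray of $\Z$ under a primitive form. If one such set lies in another, their forms agree up to sign: the form of the larger set is bounded on one side on a coset of the kernel of the other form, so it vanishes on that kernel. The inclusions above thus give a single form $\psi'$ for all the sets. The sets $X_c^\le$ and $X_c^\ge$ meet and neither contains the other, so they come from opposite rays. Their intersection $X_c^=$ cannot come from a ray, so it comes from a point. The rays of the nested sets $X_c^\ge$ all have one direction, which we make upward by choosing the sign of $\psi'$. This proves the claim.

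The coefficients of $\psi'$ are at most $\maxA'$ in absolute value, and $|e_\psi(c)|\le\maxB'$. Put
$$\hat\psi=\psi'-e_\psi(0),\qquad \theta_\psi(c)=e_\psi(c)-e_\psi(0).$$
The map $\theta_\psi$ is strictly increasing, because $X_c^\le\cap X_d^\ge=\emptyset$ for $c<d$. Also $\theta_\psi(1)=1$, because $X_0^\le\cup X_1^\ge=\Z^{n'}$.

Let $\pi=(\hat x_1,\dots,\hat x_n)$. In case (ii), $\pi$ is a translation. In case (i), the patterns of the origin and of the unit vectors occur in $\Sys'$, so the image of $\pi$ contains these points. In both cases $\pi$ is surjective.

The only point that satisfies all the constraints $x_j=p_j$ is $p$. Since $P(\Sys')\subseteq P(\Sys)$, this gives (b), for now with $\theta_{x_j}$ in the $j$th coordinate.

If a constraint holds at the origin, its replacement therefore holds on all of $\pi^{-1}(0)$. Its left side then vanishes on the kernel of the linear part of $\pi$. By surjectivity it equals $\lambda\cdot\pi$ plus a constant, with $\lambda\in\Z^n$. Cramer's rule, applied to a non-singular $n\times n$ submatrix of that linear part, gives $\|\lambda\|_\infty\le n!\,(\maxA')^n$. This proves (c).

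Finally, let $\psi=x_1-x_j$. By (c), $\hat\psi$ is an affine function of $\pi$. By (b), this function agrees with $\psi$ at all $p\in\{0,1\}^n$ with $p_1\ge p_j$. These points affinely span $\R^n$, so $\hat\psi=\hat x_1-\hat x_j$. Using (b) again,
$$\theta_{x_1}(c)-\theta_{x_j}(d)=\theta_\psi(c-d)\qquad\text{whenever } c,d,c-d\in C.$$
Taking $d=0$, and then $d=c$, shows that all the maps $\theta_\psi$ and $\theta_{x_j}$ coincide. Their common value $\theta$ satisfies (a), (b) and (d).
\end{proof}

\subsection{Multiplication from One Non-Difference Constraint}

For integers $B,G\ge2$, we add to the grid either
\begin{equation}
x_1\ge Bx_2+Gx_3\qquad(n=3)
\label{eqn:one}
\end{equation}
or the pair
\begin{equation}
x_1\ge Bx_2,\qquad x_1\ge Gx_2\qquad(n=2).
\label{eqn:two}
\end{equation}
We store all the multipliers as base-$B$ digits of $G$. The difficulty is that a substitute may turn $B$ and $G$ into non-integral slopes, and rounding errors would then corrupt the digits. We prevent this by testing the identity $BG=GB$, which forces the first slope to be very close to an integer.

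\begin{lemma}
\label{lem:mult}
Let $A,T\subset\N$ be finite, with $1\in T$ and $\max A=\max T=M\ge2$. There are integers $B,G\ge2$ and a set $C$ of size $O(|A||T|)$, containing $T$ and all products $\alpha t$ with $\alpha\in A$ and $t\in T$, such that the following holds. Let $\Sys$ be a system in $n$ variables containing the grid over $C$ and either~(\ref{eqn:one}) or~(\ref{eqn:two}). For every substitute $\Sys'$, the map $\theta$ of Lemma~\ref{lem:grid} satisfies
$$\theta(\alpha t)=\theta(\alpha)\,\theta(t)\quad(\alpha\in A,\ t\in T),\qquad\qquad \theta(M)\le6(\maxA')^3.$$
\end{lemma}

\begin{proof}
Let $A=\{\alpha_1<\dots<\alpha_r\}$, so that $\alpha_r=M$. Define
$$B=4M^2,\qquad D_i=\sum_{j=i}^r\alpha_jB^{j-i},\qquad D=D_1,\qquad G=BD.$$
Let $C_0=\{0,1,G\}\cup\{tD_i:t\in T,\ 1\le i\le r\}$, and let
$$C=\{2M,4M\}\cup T\cup\{\alpha t:\alpha\in A,\ t\in T\}\cup\bigcup_{c\in C_0}\{c,\ Bc/2,\ Bc-1,\ Bc\}.$$
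This set contains $-1$, $0$ and $1$. We abbreviate $\theta(c)$ to $\bar c$.

{\em Step 1: the two slopes.}
Constraint~(\ref{eqn:one}) holds at $(0,0,0)$ and $(1,0,0)$, and fails at $(-1,0,0)$. By Lemma~\ref{lem:grid}, its replacement is a constraint on $\pi$ with the same behavior at these points. It is therefore not an equation, and can be written as
$$\pi_1\ge\beta\pi_2+\gamma\pi_3+\sigma,\qquad -1<\sigma\le0,\qquad |\gamma|\le6(\maxA')^3.$$
For $c\in C_0$, constraint~(\ref{eqn:one}) holds at $(Bc,c,0)$ and fails at $(Bc-1,c,0)$. Since $\theta(Bc-1)=\theta(Bc)-1$, we obtain
\begin{equation}
|\theta(Bc)-\beta\bar c|<1\qquad(c\in C_0).
\label{eqn:beta}
\end{equation}
For $c\in T\cup\{B\}$, the number $Gc$ is $B$ times an element of $C_0$. So the points $(Gc,0,c)$ and $(Gc-1,0,c)$ lie in $C^3$, and likewise
\begin{equation}
|\theta(Gc)-\gamma\bar c|<1\qquad(c\in T\cup\{B\}).
\label{eqn:gamma}
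\end{equation}
For the pair~(\ref{eqn:two}), the same argument applied to each inequality gives~(\ref{eqn:beta}), (\ref{eqn:gamma}) and the bound on $\gamma$. We use nothing else about these constraints.

Taking $c=1$ in~(\ref{eqn:gamma}) gives $\gamma>\bar G-1\ge\bar M$, which proves the second assertion. Also $B>4M$, $\theta(4M)=4\bar M$ and $\bar M\ge2$, so
\begin{equation}
\beta>\bar B-1\ge4\bar M\ge2\bar M+4.
\label{eqn:big}
\end{equation}

{\em Step 2: multiplication by $D$ is exact.}
Let $t\in T$. Since $B\cdot tD=Gt$, inequalities~(\ref{eqn:beta}) and~(\ref{eqn:gamma}) give $|\beta\,\theta(tD)-\gamma\bar t|<2$. Subtracting $\bar t$ times the case $t=1$, we get
$$\beta\,|\theta(tD)-\bar t\bar D|<2+2\bar t<\beta.$$
Hence $\theta(tD)=\bar t\bar D$.

{\em Step 3: multiplication by $B$ is exact.}
Inequality~(\ref{eqn:beta}) at $c=G$ and inequality~(\ref{eqn:gamma}) at $c=B$ give $|\beta\bar G-\gamma\bar B|<2$. As $|\gamma-\bar G|<1$, it follows that
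$$|\beta-\bar B|\,\bar G<\bar B+2<2\beta.$$
Now let $c=tD_{i+1}$, where $t\in T$ and $1\le i<r$. Then $0\le Bc\le tD$, so~(\ref{eqn:beta}) and Step~2 give $\beta\bar c<\bar M\bar D+1$. On the other hand, (\ref{eqn:beta}) at $D$ and~(\ref{eqn:big}) give $\bar G>\beta\bar D-1>2\bar M\bar D+2$. Therefore
$$|\beta-\bar B|\,\bar c\le 2\beta\bar c/\bar G<1,$$
and so $|\theta(Bc)-\bar B\bar c|<2$. Both $\theta(Bc)$ and $\bar B$ are even, because $Bc/2$ and $B/2$ lie in $C$. Hence $\theta(Bc)=\bar B\bar c$.

{\em Step 4: comparing digits.}
We have $tD_i=\alpha_it+B\cdot tD_{i+1}$ for $i<r$. By Step~3 and additivity, $\theta(tD)=\sum_i\theta(\alpha_it)\bar B^{i-1}$. Applying this to $t$ and to $1$, and using Step~2, we find
$$\sum_{i=1}^r\theta(\alpha_it)\,\bar B^{i-1}=\sum_{i=1}^r\bar\alpha_i\bar t\,\bar B^{i-1}.$$
The coefficients on the left lie in $[0,\bar B)$, because $0\le\alpha_it<B$. Both sides are thus less than $\bar B^r$, which forces $\bar\alpha_r\bar t<\bar B$. Since $\bar\alpha_r$ is the largest $\bar\alpha_i$, the coefficients on the right lie in $[0,\bar B)$ too. Uniqueness of base-$\bar B$ expansions completes the proof.
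\end{proof}

\subsection{The Lower Bound for Arbitrary Substitutes}

We now combine Lemma~\ref{lem:mult} with a universal Diophantine equation. The number of multipliers is then a constant, so each multiplication costs $O(1)$ constraints.

\begin{theorem}
\label{thm:lower}
There is a constant $c>0$ with the following property. For every sufficiently large $m$, there is a system $\Sys$ in three variables, consisting of $m-1$ difference constraints and one inequality, such that every substitute $\Sys'$ satisfies:
\begin{enumerate}[(a)]
\item both $\maxA'$ and $\maxB'$ exceed $\BB(cm\log m)$;
\item if $n'\le cm$, then some constraint of $\Sys'$ is satisfiable but has no solution of $\ell_\infty$-norm at most $\BB(cm\log m)$.
\end{enumerate}
There is also such a system in two variables, consisting of $m-2$ difference constraints and two inequalities.
\end{theorem}

\begin{proof}
Let $R$ be the set of triples $(N,s,h)$ such that $N$ has binary expansion $1p$, the value $U(p)$ is defined, and $h>(2s\,U(p))^s$. This set is recursively enumerable. Let $\mathcal E$ be the equations that Theorem~\ref{thm:dprm} gives for it, in unknowns $u_1,\dots,u_r$. Here $r$ is an absolute constant.

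Let $s$ be large, let $L=\lfloor s\log s\rfloor-1$, and let $v=\BB(L)$. Choose $p$ with $|p|\le L$ and $U(p)=v$. The number $N$ with expansion $1p$ is less than $s^s$. Choose a solution of $\mathcal E$ with $(u_1,u_2,u_3)=(N,s,h)$ for some $h$. With $N_j=\lfloor N/s^j\rfloor$, put
$$T=\{u_1,\dots,u_r\}\cup\{j,\ N_j,\ h^j:0\le j\le s\},\qquad A=\{u_1,\dots,u_r,\max T\}.$$
Lemma~\ref{lem:mult} gives a system of either kind with at most $Ks$ constraints, for an absolute constant $K$. Given $m$, take $s=\lfloor m/K\rfloor$ and add arbitrary difference constraints to reach $m$. For a suitable $c>0$ and all large $m$, we have $s\ge cm$ and $L\ge cm\log m$.

Let $\Sys'$ be a substitute. By additivity, $\theta$ fixes $0,1,\dots,s$. We have $N_s=0$, and $N_j-sN_{j+1}\in\{0,\dots,s-1\}$. Since $s\in A$, descending induction shows that $\theta$ fixes every $N_j$, and in particular $N$. The natural numbers $\theta(u_1),\dots,\theta(u_r)$ satisfy $\mathcal E$, by Lemmas~\ref{lem:grid}(a) and~\ref{lem:mult}. So $\bar h=\theta(h)$ satisfies $(N,s,\bar h)\in R$, that is,
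\begin{equation}
\bar h>(2sv)^s\ge(6v)^3.
\label{eqn:h}
\end{equation}
The two lemmas also give $\bar h\le2\maxB'$ and $\bar h\le6(\maxA')^3$. This proves (a).

For (b), note that $\theta(h^j)=\bar h^j$ for $0\le j\le s$. Suppose that $n'\le s$ and that every satisfiable constraint of $\Sys'$ has a solution in $[-v,v]^{n'}$. Since $\pi$ is surjective, this box then contains integer points $q,q_0,\dots,q_{n'}$ with $\pi_1(q)=0$ and $\pi_1(q_j)=\bar h^j$. The $n'+1$ vectors $q_j-q$ are linearly dependent. Cramer's rule gives a dependence with integer coefficients $\mu_j$, not all zero, such that $|\mu_j|\le(2sv)^s$. Applying the linear part of $\pi_1$ yields $\sum_j\mu_j\bar h^j=0$. So $\bar h$ divides the first non-zero $\mu_j$, contradicting~(\ref{eqn:h}).
\end{proof}

A rewriting step that knows the Boolean structure of the formula need not preserve every pattern. If it preserves the shape, this knowledge does not help.

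\begin{corollary}
For all large $m$ there is an unsatisfiable QFP formula with $O(m^4)$ connectives, built from $m-1$ difference constraints and one inequality in three variables, with the following property. Replace its system of constraints by any instance of the same shape in which $\maxA$ or $\maxB$ is at most $\BB(cm\log m)$. Then the formula becomes satisfiable.
\end{corollary}

\begin{proof}
Take $\Sys$ from Theorem~\ref{thm:lower}. An arrangement of $m$ planes in $\R^3$ has $O(m^3)$ faces, so $|P(\Sys)|=O(m^3)$. Let the formula state that the pattern is not in $P(\Sys)$. An instance that keeps this formula unsatisfiable is a substitute of kind (ii).
\end{proof}

Three observations clarify the scope of the theorem.
\begin{enumerate}[$\bullet$]
\item {\em Undecidability:} No algorithm decides whether a given subset of $\{0,1\}^m$ is the pattern set of some system. Otherwise we could search for a system with each such pattern set, and so compute a bound that contradicts part (a).
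\item {\em Number of Variables:} Part (b) needs some limit on $n'$. If each variable is replaced by $\sum_j2^jy_j$ with enough new variables $y_j$, then every pattern occurs at a point with entries in $\{-1,0,1\}$.
\item {\em Other Encodings:} The theorem concerns methods that replace each constraint by one linear constraint. It is not a lower bound for arbitrary translations to SAT, which could simply list the patterns of these examples.
\end{enumerate}

\section{Improvements That Are Possible}
\label{sec:upper}

\subsection{A Matching Bound for One Inequality}

Fix a shape in $n$ variables with difference constraints $\psi_i\bowtie_i b_i$, for $1\le i<m$, and one further inequality $a\cdot x\ge a_0$. Let $V$ be the finite set of maps $b\mapsto p(b)\in\Z^n$ in which each coordinate is a sum of at most $n$ terms $\pm(b_i+e)$ with $e\in\{-1,0,1\}$. The {\em type} of an instance records:
\begin{enumerate}[(1)]
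\item the signs of the coordinates of $p(b)$ and of all $\psi_i(p(b))-b_i$, for $p\in V$;
\item the set $V^+$ of those $p\in V$ with $a\cdot p(b)\ge a_0$;
\item the sign of $a\cdot r$, for $r\in\{-1,0,1\}^n$.
\end{enumerate}

\begin{lemma}
\label{lem:type}
Instances of the same type are interchangeable.
\end{lemma}

\begin{proof}
Choose a closed orthant, and for each $i$ choose one of $\psi_i\le b_i-1$, $\psi_i=b_i$ and $\psi_i\ge b_i+1$. The resulting polyhedra $Q$ cover $\Z^n$, and the choices determine the truth values of the difference constraints on $Q$. The matrix of $Q$ is totally unimodular and has rank $n$. So every vertex of $Q$ has the form $p(b)$ with $p\in V$, and item (1) determines which of these points lie in $Q$. If none does, then $Q$ is empty. Otherwise its recession cone is independent of $b$ and is generated by vectors $r\in\{-1,0,1\}^n$.

A non-empty $Q$ contains an integer point with $a\cdot x\ge a_0$ exactly when some $p(b)\in Q$ has $p\in V^+$ or some generator has $a\cdot r>0$. The analogous test applies to $a\cdot x<a_0$. Both tests depend only on the type.
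\end{proof}

\begin{theorem}
\label{thm:upper}
For each fixed $n$ there is a constant $c'$ such that every system in $n$ variables, consisting of $m-1\ge1$ difference constraints and one inequality, is interchangeable with an instance of its shape of height at most $\BB(c'm\log m)$.
\end{theorem}

\begin{proof}
There are $2^{O(m)}$ shapes, and $|V|=m^{O(1)}$. For a given shape, the type is determined by the signs of $m^{O(1)}$ polynomials of degree at most $2$ in the $m+n$ unknowns $b$, $a$ and $a_0$. By Theorem~\ref{thm:warren}, the number $\nu$ of pairs (shape, type) that occur is $2^{O(m\log m)}$.

Given $m$ and $\nu$, a program can enumerate instances until it has seen $\nu$ different pairs, and output the largest height seen. Its input has $O(m\log m)$ bits. Lemma~\ref{lem:type} completes the proof.
\end{proof}

\subsection{One Inequality of Width Two}

An inequality of width two has only one slope. To decide which types occur, we study strict inequalities that depend linearly on one real parameter. The set of their solutions need not be convex, but it satisfies a flatness theorem.

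\begin{theorem}
\label{thm:flat}
Let $u_1,v_1,\dots,u_q,v_q$ be affine functions on $\R^d$ with rational coefficients, where $d\ge1$. Let
$$\Omega=\{z\in\R^d:\text{there is $\rho\in\R$ with }\rho\,u_i(z)>v_i(z)\text{ for all }i\}.$$
If $\Omega\cap\Z^d=\emptyset$, then $\Omega$ is covered by finitely many slabs $|\chi(z)|\le e$, where $e\in\N$ and $\chi$ is a non-zero integer linear form. Consequently, it is decidable whether $\Omega$ contains an integer point.
\end{theorem}

\begin{proof}
The second assertion follows from the first. Search in parallel for an integer point and for a finite cover, checking covers by Tarski's procedure. A cover confines the integer points to finitely many hyperplanes. Parameterize the integer points of each and recurse. In dimension $0$ only linear conditions on $\rho$ remain.

For the first assertion, suppose that there is no finite cover. We will find a curve of solutions on which every non-zero rational linear form is unbounded, and then an integer point in $\Omega$.

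{\em Step 1: solutions over a function field.}
There is a sequence of solutions $(z^{(s)},\rho_s)$ with $|\chi(z^{(s)})|\to\infty$ for every non-zero integer form $\chi$. As the inequalities are strict, we may take the $\rho_s$ distinct. Pass to a monotone subsequence, and negate $\rho$ and the $u_i$ if necessary. Then either $\rho_s$ decreases to a real number $\rho_0$, and we put $\rho=\rho_0+1/t$, or $\rho_s$ increases to $\rho_0=\infty$, and we put $\rho=t$. In both cases the corresponding values $t_s$ tend to $+\infty$.

Let $F=\R(t)$ if $\rho_0$ is irrational, and $F=\Q(t)$ if it is rational or infinite. Order $F$ by behavior as $t\to+\infty$. An element is {\em bounded} if its degree in $t$ is at most $0$. Let $\Pi$ be the set of $z\in F^d$ at which all the {\em slacks} $\rho\,u_i(z)-v_i(z)$ are positive. For a vector $z$ of functions of $t$, let $W(z)$ be the space of rational linear forms $\chi$ with $\chi(z)$ bounded.

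Let $\chi\ne0$ be a rational form. Fourier--Motzkin elimination over $F$ computes $\chi(\Pi)$ as an open interval, possibly empty. It makes finitely many sign tests, so the computation remains valid at $t=t_s$ for large $s$. The specialized interval contains $\chi(z^{(s)})$. Hence $\chi(\Pi)$ is non-empty and has an infinite or unbounded endpoint, so it contains an unbounded element. By finite dimensionality, there are $z^0,\dots,z^{r-1}\in\Pi$ with
\begin{equation}
W(z^0)\cap\dots\cap W(z^{r-1})=\{0\}.
\label{eqn:W}
\end{equation}

{\em Step 2: the case of irrational $\rho_0$.}
For each rational $\chi\ne0$, the vectors $\lambda\in\R^r$ with $\sum_j\lambda_j\chi(z^j)$ bounded form a proper subspace. Countably many proper subspaces cannot cover the positive orthant. So some convex combination $z\in\Pi$ of the $z^j$ has $W(z)=\{0\}$. Let $\ell_i>0$ be its slacks, and let $I$ be the set of $i$ with $\ell_i\to0$. For $i\in I$ we have $\ell_i=O(1/t)$.

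We claim that no non-trivial non-negative combination of the affine functions $\rho_0u_i-v_i$, for $i\in I$, vanishes identically. Suppose that one does. Its coefficients can be taken in $\Q(\rho_0)$, and after scaling they have the form $\mu_i(\rho_0)$ with $\mu_i\in\Q[X]$. Choose $N\ge2$ and distinct images $\xi_1=\rho_0,\xi_2,\dots,\xi_N$ of $\rho_0$ under embeddings of $\Q(\rho_0)$ in $\mathbb C$, with $\deg\mu_i<N$ for all $i$. For algebraic $\rho_0$, take all conjugates and reduce the $\mu_i$ modulo the minimal polynomial. For transcendental $\rho_0$, take sufficiently many transcendental numbers.

Write $\eta_X=\sum_{i\in I}\mu_i(X)u_i=\sum_{j<N}X^j\eta^{(j)}$, where the $\eta^{(j)}$ are rational affine functions. For $\xi\in\{\xi_1,\dots,\xi_N\}$ we have $\sum_{i\in I}\mu_i(\xi)(\xi u_i-v_i)=0$, and therefore
$$(\rho-\xi)\,\eta_\xi(z)=\sum_{i\in I}\mu_i(\xi)\,\ell_i=O(1/t).$$
For $\xi=\rho_0$, this shows that $\eta_{\rho_0}(z)$ is bounded and positive. For $\xi\ne\rho_0$, it shows that $\eta_\xi(z)\to0$. Inverting a Vandermonde matrix, we see that every $\eta^{(j)}(z)$ is bounded. Since $W(z)=\{0\}$, every $\eta^{(j)}$ is a constant function. So $\eta_X$ is a polynomial in $\Q[X]$ that vanishes at $\xi_2$ but not at $\rho_0$. This is impossible, and the claim follows.

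Homogenize the affine functions, so that $z$ becomes $(1,z)$. By the claim and Gordan's theorem, there is $(\zeta_0,\zeta)\in\R\times\R^d$ at which $\rho_0u_i-v_i$ is positive for all $i\in I$. For a small fixed $\varepsilon>0$, put
$$z'=(z+\varepsilon\zeta)/(1+\varepsilon\zeta_0).$$
Every slack of $z'$ tends to a positive limit or to $+\infty$, and $W(z')=\{0\}$. As $\rho$ is bounded, $\Omega$ contains a ball of fixed radius around $z'(t)$ for all large $t$. By Theorem~\ref{thm:weyl}, applied to the polynomial part of $z'$, one of these balls contains an integer point.

{\em Step 3: the case of rational or infinite $\rho_0$.}
If $\rho_0$ is finite, multiply the slacks by $t$. In either case each slack is now a rational linear combination of $1$, $t$, the $z_j$ and the $tz_j$. In the field $\Q(t^{1/r})$, form the convex combination
$$z=\sum_{j=0}^{r-1}t^{-j/r}z^j\Big/\sum_{j=0}^{r-1}t^{-j/r}.$$
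For a rational form $\chi\ne0$, the non-zero terms $t^{-j/r}\chi(z^j)$ have distinct degrees modulo $1$. By~(\ref{eqn:W}), one of them has positive degree. So $W(z)=\{0\}$, and the slacks $\ell_i$ of $z$ are positive.

All leading coefficients are rational. Gaussian elimination therefore gives rational linear coordinates $y_1,\dots,y_d$ in which the components of $z$ have degrees $0<e_1<\dots<e_d$. Scale these coordinates so that $y\in\Z^d$ implies $z\in\Z^d$. Put $y_0=1$ and $e_0=0$.

List the $y_j$ and $ty_j$, for $0\le j\le d$, as $g_1,\dots,g_{2d+2}$ in order of non-decreasing degree. A tie involves one term $ty_p$ and one term $y_j$, and we put $ty_p$ first. For $l=1,2,\dots$, obtain $f_l$ from $g_l$ by subtracting rational multiples of $f_1,\dots,f_{l-1}$ to cancel leading terms, until the result is zero or has a new degree. Then $f_l=g_l$ except at the second term of a tie, where
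\begin{equation}
f_l=y_j-\kappa\,ty_p+(\text{a combination of }g_1,\dots,g_{l-2}),\qquad\kappa\ne0,\quad\deg f_l<e_j.
\label{eqn:tie}
\end{equation}
Since $f_1=1$, every other $f_l$ is either {\em large} (of positive degree) or {\em small} (zero or of negative degree). Fix a real $t_*>0$ at which all these functions are defined and all the $\ell_i$ are positive.

We may also read $g_l$ and $f_l$ as polynomials in unknowns $t,y_1,\dots,y_d$. For each large real $\tau$, we will choose a real $\tilde t=\tau+O(1)$ and integers $\tilde y_j$ at which their values satisfy, as $\tau\to\infty$,
\begin{equation}
\tilde g_l\sim g_l(\tau),\qquad \tilde f_l\sim f_l(\tau)\ \text{ for large }f_l,\qquad \tilde f_l\to f_l(t_*)\ \text{ for small }f_l.
\label{eqn:inv}
\end{equation}
This suffices. As a polynomial, each slack is a linear combination of the $f_l$. If a large $f_l$ occurs in it, the one of highest degree dominates, and the value of the slack is asymptotic to $\ell_i(\tau)>0$. Otherwise the value tends to $\ell_i(t_*)>0$. So $\tilde y$ gives an integer point of $\Omega$ for large $\tau$.

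Start with $\tilde t=\tau$ and $\tilde y_0=1$, and establish~(\ref{eqn:inv}) for $l=2,3,\dots$ in turn. If $g_l=ty_p$, then $\tilde y_p$ has been chosen already and there is nothing to do. If $g_l=y_j$ is not in a tie, let $\tilde y_j=\lfloor y_j(\tau)\rfloor$. In case~(\ref{eqn:tie}), choose the integer $\tilde y_j$ so that $\tilde f_l$ is within $1$ of its target, which is $f_l(\tau)$ or $f_l(t_*)$. Then $\tilde y_j\sim\kappa\tilde t\tilde y_p\sim y_j(\tau)$. If $f_l$ is large, this completes the step.

If $f_l$ is small, we also move $\tilde t$ so that the target is met exactly. The value $\tilde f_l$ is affine in $\tilde t$, with slope asymptotic to $-\kappa\tilde y_p$, so the move is $O(\tau^{-e_p})$. It changes $\tilde t\tilde y_i$ by $o(1)$ for $i<p$. It changes $\tilde t\tilde y_p$ by $O(1)$, but among $f_1,\dots,f_{l-1}$ this term occurs only in $f_{l-1}=ty_p$, which is large. So the earlier cases of~(\ref{eqn:inv}) are preserved.
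\end{proof}

\begin{theorem}
\label{thm:widthtwo}
There is a computable function $f$ such that every system consisting of $m-1$ difference constraints and one non-difference inequality of width at most two is interchangeable with an instance of its shape of height at most $f(m)$.
\end{theorem}

\begin{proof}
At most $2m$ variables occur, so for each $m$ there are finitely many shapes and candidate types. It suffices to decide which types occur. We can then search for an instance of each, and apply Lemma~\ref{lem:type}.

Write the inequality as $a_1x_1+a_2x_2\ge a_0$. Item (3) of the type amounts to the signs of $a_1$, $a_2$ and $a_1\pm a_2$. If one of them is zero, then $(a_1,a_2)$ is a positive multiple of a known vector in $\{-1,0,1\}^2$. Dividing by the multiple and rounding $a_0$ up preserves the type. The question is then an integer linear program in $b$ and $a_0$.

Otherwise, divide by $|a_2|$ to obtain $\rho x_1+\epsilon x_2\ge\sigma$, where $\epsilon=\pm1$ is known. Item (3) imposes strict bounds on $\rho$. A value of $\sigma$ that satisfies item (2) exists if and only if
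$$\rho\,\bigl(p_1(b)-p_1'(b)\bigr)+\epsilon\,\bigl(p_2(b)-p_2'(b)\bigr)>0\qquad(p\in V^+,\ p'\in V\setminus V^+).$$
Item (1) consists of linear equations and strict linear inequalities in $b$. After parameterizing the integer solutions of the equations, we have a problem of the form in Theorem~\ref{thm:flat}. All conditions on $\rho$ are strict, so $\rho$ and $\sigma$ can be taken rational. Clearing denominators gives an instance of the type.
\end{proof}

\subsection{Small Coefficients and Large Constant Terms}

The benchmarks of~\cite{SB05} have small coefficients, but some have large constant terms. In this situation the constants can always be reduced, by the standard argument that an integer program behaves periodically in its right-hand side. The linear dependence on $k$ is lost, however.

\begin{theorem}
\label{thm:small}
\begin{enumerate}[(a)]
\item Every system is interchangeable with one that has the same left sides and relation symbols, and constant terms of $O\bigl(m((\maxA w)^k+\log m)\bigr)$ bits.
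\item For all large $k$, there is a system of $5k+2$ equations, with $k$ non-difference constraints, $w=3$ and $\maxA=2$, such that every interchangeable system contains a number of $\Omega(2^k/k^2)$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Chebyshev's estimate $\log\operatorname{lcm}(1,\dots,N)=\Theta(N)$.

(a) Discard unused variables, so that $n\le2m+kw$. Let $\Delta=(\maxA w)^k$ and $\Lambda=\operatorname{lcm}(1,\dots,\Delta)$. As in~\cite{SB05}, expansion along the non-difference rows shows that $\Delta$ bounds all minors of the coefficient matrix with the unit rows appended.

Cover $\Z^n$ by polyhedra as in Lemma~\ref{lem:type}, now making a choice for all $m$ constraints. By Theorem~\ref{thm:ilp}(a), every pattern occurs within distance $n\Delta$ of a {\em basic point}, meaning the solution of $n$ independent equations of the form $x_j=0$ or $a_i\cdot x=b_i+e$ with $e\in\{-1,0,1\}$.

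Write $b=b^0+\Lambda u$ with $b^0\in[0,\Lambda)^m$, and let $u$ vary over $\Z^m$. Every non-zero minor divides $\Lambda$, so each basic point moves by an integer linear function of $u$. The integer points near it are thus integer affine functions $p(u)$. The signs of all the $a_i\cdot p(u)-b_i$ determine the pattern set. Prescribing these signs gives a feasible integer program in $u$, with entries of $O(\Delta+\log m)$ bits. Theorem~\ref{thm:ilp}(b) gives a solution of $O(m(\Delta+\log m))$ bits per coordinate.

(b) Take the equations $x_0=0$ and $x_k=b$, and for $1\le i\le k$,
$$x_i=2x_{i-1}+t_i,\qquad t_i=0,\qquad t_i=1,\qquad t_i=y,\qquad t_i=y+1.$$
Let $0\le e<q<2^k$. For each $i$, select one of the last four equations according to the binary digits of $q$ and $e$. With $x_0=0$ and the non-difference equations, this gives $x_k=qy+e$. Adding $x_k=b$, we get a conjunction that is satisfiable exactly when $b\equiv e\pmod q$. So the pattern set determines $b$ modulo $\operatorname{lcm}(1,\dots,2^k-1)$, and there are $2^{\Omega(2^k)}$ pattern sets as $b$ varies.

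The pattern set of any system is determined by its relation symbols, its constant terms, and the lattice in $\Z^m$ generated by the columns of its coefficient matrix. If the height is at most $H$, a maximal independent set of columns has entries at most $H$, so the lattice has a basis with entries at most $mH$ in absolute value. Such systems have at most $3^m(2H+1)^m(2mH+1)^{m^2}$ pattern sets. To include all those above, we need $\log H=\Omega(2^k/k^2)$.
\end{proof}

Table~\ref{tbl:summary} collects the bounds.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|l|c|}
\hline
{\it Non-difference constraints} & {\it Worst-case height} & {\it Theorem}\\ \hline\hline
None & at most $2^{O(m\log m)}$ & \ref{thm:small}\\ \hline
$k$, with $w=3$, $\maxA=2$, $m=5k+2$ & $2^{2^{\Theta(k)}}$ & \ref{thm:small}\\ \hline
One inequality, $w=2$ & computably bounded in $m$ & \ref{thm:widthtwo}\\ \hline
One inequality, $n=w=3$ & $\BB(\Theta(m\log m))$ & \ref{thm:lower}, \ref{thm:upper}\\ \hline
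Two inequalities, $n=w=2$ & at least $\BB(\Omega(m\log m))$ & \ref{thm:lower}\\ \hline
\end{tabular}
\end{center}
\caption{{\bf Height of the Best Interchangeable System.}}
\label{tbl:summary}
\end{table}

\section{Conclusions and Future Work}
\label{sec:concl}

Sparse, mostly-difference structure removes the number of constraints from the solution bound~(\ref{eqn:sb}). We have shown that it does not allow the coefficients and constant terms to be removed by rewriting the constraints one for one. A single inequality in three variables makes the best rewriting grow at the busy beaver rate, while a single inequality in two variables admits a computable bound.

Two questions remain about width two. First, Theorem~\ref{thm:widthtwo} gives no explicit function, and it would be interesting to know whether polynomially many bits suffice. Second, we have not settled the case in which the only non-difference constraint is an {\em equation} of width two. Lemma~\ref{lem:mult} needs two slopes, and the proof of Theorem~\ref{thm:flat} needs strict inequalities, so neither applies to it.

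\end{document}
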